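\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qmin}{q_{\min}}
\newcommand{\qmax}{q_{\max}}
\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The size of Branch-and-Bound Trees for the KKT reformulation of Non-Convex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-convex quadratic program (QP) with a bounded feasible set becomes a mixed-integer linear program (MILP) when its KKT conditions are modeled with big-M constraints. Xia, Vera and Zuluaga found this MILP to be remarkably easy over the simplex and hard over the box. We ask how large its branch-and-bound tree has to be.

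For every QP with $n$ non-negative variables and $m$ equations, we construct a tree with $n^{O(m/\eps)}$ leaves that closes the gap to $\eps$ times the range of the objective. The bound does not depend on the big-M constants, on Hoffman constants, or on the inertia of the Hessian. A matching lower bound, valid also for general disjunctions, determines the logarithm of the worst-case size up to a constant factor. For standard QPs we find the exact exponent: for fixed $\eps$ the worst-case size is $\Theta(n^{\lceil 1/\eps\rceil})$, and a Frank--Wolfe branching rule attains it. For box-constrained QPs the worst-case size is exponential. Finally, standard QPs with independent, identically distributed entries are solved exactly by trees of size $O(n)$, in probability, whatever the distribution of the entries.
\end{abstract}

\section{Introduction}

{\em Quadratic programming} (QP) asks for the minimum of a quadratic function over a polyhedron. The objective of a QP agrees with a linear function on the Karush--Kuhn--Tucker (KKT) points \citep{GT73}. Hence a QP with a bounded feasible set is a linear program with complementarity constraints. \citet{XVZ} used Hoffman bounds to show that the multipliers can be bounded without losing all optimal solutions, and so obtained a mixed-integer linear program (MILP), called IQP, with one binary variable per complementarity constraint.

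Their experiments show a sharp contrast. On {\em standard} QPs (SQPs), where the feasible set is a simplex, a MILP solver applied to IQP is often orders of magnitude faster than other global solvers. On box-constrained QPs with the same objectives, the larger instances are not solved at all. The success on the simplex cannot be credited to a tight root relaxation, because the big-M constants are large.

In this paper, we ask {\em how large a branch-and-bound tree for IQP has to be, and which feature of the QP decides this}. In the worst case, the deciding feature is the number $m$ of equations. Measure the gap relative to the range of the objective, and let $n$ be the number of variables.
\begin{itemize}
\item The worst-case size of the smallest tree that closes the gap to $\eps$ is
\[
(2n/D)^{\Theta(D)},\qquad D=\min\{n,m/\eps\},
\]
for $n\ge 4m$ and $\eps\le 1/4$ (Theorem~\ref{thm:main}). For fixed $m$ and $\eps$ this is polynomial in $n$, however large the big-M constants are and however badly the constraints are conditioned.
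\item For SQPs and fixed $\eps$, the worst-case size is $\Theta(n^{\lceil 1/\eps\rceil})$ (Theorem~\ref{thm:sqp}). For a box, where $m=n/2$, it is exponential (Proposition~\ref{prop:box}).
\item For random SQPs, a simple rule closes the gap completely with $O(n)$ leaves, in probability (Theorem~\ref{thm:random}). No moment, tail or continuity assumption is made on the common law of the entries.
\end{itemize}

The upper bounds rest on one observation. Once branching has set the multipliers to zero on the support of a feasible point $p$, the symmetry of the Hessian turns $p$ into a {\em dual} certificate for the node. The bound it certifies is the value of $p$ minus half of its Frank--Wolfe gap. Branching can therefore follow the method of \citet{FW56}, whose iterates are sparse \citep[cf.][]{Cla10}. Over a general polytope there is an obstacle, since a partly fixed vertex may be destroyed by the next branching. We overcome it by choosing the branching variables with a center-of-gravity method in the space of the $m$ multipliers.

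We now review related work. Finite algorithms that branch on the KKT conditions are given by \citet{VN05}, \citet{BV08} and \citet{CB12}. \citet{GY21} strengthen IQP for SQPs and confirm its good performance. \citet{Yil25} shows that relaxed KKT conditions do not improve finite RLT and SDP-RLT bounds. We are not aware of an earlier bound on the size of the trees of IQP that is subexponential in $n$, even for SQPs.

Approximation schemes for SQP are known. \citet{BdK02} obtain one from a grid and from P\'olya's theorem, and \citet{Nes03} treats polytopes given by their vertices. The averaging identity in Proposition~\ref{prop:average} is the one behind those results. What is new here is that branching on IQP, with a linear program in $O(n+m)$ variables at each node, is itself such a scheme, and that its exponent can be determined. Branch-and-bound was shown to be an approximation scheme for certain knapsack and scheduling problems by \citet{EMV25}, and to be polynomial on random binary programs with a fixed number of rows by \citet{DDMa}. Our lower bounds use midpoints of integer points, as do the hiding sets of \citet{KW15}; see \citet{DT20} and \citet{DDMb} for lower bounds on general trees.

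Random SQPs are known to have sparse solutions \citep{CPZ13,CP21}. The closest result to Theorem~\ref{thm:random} is by \citet{Chen26}, whose {\em defect graph} we use. He solves random SQPs exactly under a tail condition that leaves this graph with components of at most four vertices. That condition fails whenever all entries have the same continuous law, and in that case the graph has a giant component with probability bounded away from zero.

Section~\ref{sec:trees} defines the trees and proves the worst-case bounds. Section~\ref{sec:exact} treats the exact solution of SQPs. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Branching trees for non-convex QPs}
\label{sec:trees}

Let $H\in\R^{n\times n}$ be symmetric, $f\in\R^n$, $A\in\R^{m\times n}$ and $b\in\R^m$. We study
\[
{\rm QP:}\qquad \min_{x\in F}\ q(x):=\tfrac12x\tr Hx+f\tr x,\qquad F:=\{x\in\R^n: Ax=b,\ x\ge0\},
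\]
where $F$ is non-empty and bounded. Let $\qmin$ and $\qmax$ be the extreme values of $q$ on $F$, and let $R=\qmax-\qmin$. We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $a_j$ for the $j$th column of $A$, and $w^+$ for the positive part of a vector $w$.

\subsection{The mixed-integer reformulation and its trees}

Let $U_j=\max\{x_j:x\in F\}$ and $V\in\R^n_+$. The reformulation of \citet{XVZ} is
\[
{\rm IQP:}\qquad
\begin{array}{rll}
\min & \phi:=\tfrac12(f\tr x-b\tr\mu)\\
\st & Hx+f+A\tr\mu-\lambda=0,\quad Ax=b,\\
& 0\le x_j\le U_jz_j,\quad 0\le\lambda_j\le V_j(1-z_j),\quad z_j\in\{0,1\}, & j\in[n].
\end{array}
\]
We call $V$ {\em valid} if IQP has optimal value $\qmin$.

\begin{definition}
A {\em tree} for IQP is a rooted binary tree whose nodes are pairs $(S,Z)$ of disjoint subsets of $[n]$. Indices outside $S\cup Z$ are {\em free}. The root is $(\emptyset,\emptyset)$, and an internal node has the children $(S\cup\{j\},Z)$ and $(S,Z\cup\{j\})$ for some free $j$. The {\em bound} $\beta(S,Z)$ is the value of the linear relaxation of IQP with $z_j=1$ on $S$ and $z_j=0$ on $Z$; it is $+\infty$ if the relaxation is infeasible. The tree {\em closes the gap to $\eps$} if $\beta(S,Z)\ge\qmin-\eps R$ at every leaf. Its {\em size} is its number of leaves.
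\end{definition}

At the node $(S,Z)$, the relaxation forces $\lambda_j=0$ for $j\in S$, and it forces $x$ to lie in
\[
F_Z:=\{x\in F: x_j=0\text{ for all }j\in Z\}.
\]
Distinct leaves have distinct sets $S$, because their paths separate at some branching. Therefore
\begin{equation}\label{eq:count}
\text{a tree with $|S|\le L$ at every leaf has size at most }\textstyle\sum_{i\le L}\binom ni.
\end{equation}

Let $T(n,m,\eps)$ be the size of the smallest tree that closes the gap to $\eps$, maximized over all instances with $n$ variables, $m$ equations and $R>0$, and over all valid $V$. Define $T_{\rm SQP}(n,\eps)$ in the same way for the single equation $\one\tr x=1$.

\begin{theorem}\label{thm:main}
Let $n\ge4m$, $0<\eps\le1/4$ and $D=\min\{n,m/\eps\}$. Then
\[
(2n/D)^{D/32}\ \le\ T(n,m,\eps)\ \le\ (en/D)^{100D}.
\]
\end{theorem}

\begin{theorem}\label{thm:sqp}
Let $0<\eps<1$, $r=\lceil1/\eps\rceil$ and $n\ge2r$. Then
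\[
\lfloor n/r\rfloor^r\ \le\ T_{\rm SQP}(n,\eps)\ \le\ \sum_{i=0}^r\binom ni.
\]
\end{theorem}

The proofs are completed in Section~\ref{sec:compare}.

\subsection{Bounding the relaxation at a node}

Define
\[
B(x,y):=\tfrac12x\tr Hy+\tfrac12f\tr(x+y).
\]
This function is symmetric, is affine in each argument, and satisfies $B(x,x)=q(x)$. From the identity $B(x,y)=2q(\frac{x+y}2)-\frac12(q(x)+q(y))$ we get
\begin{equation}\label{eq:Brange}
\qmin-R\le B(x,y)\le\qmin+2R\qquad\text{for all }x,y\in F.
\end{equation}

\begin{definition}
Let $0\le\alpha<1$. A point $p\in F$ is {\em $\alpha$-supported on $S$} if there is $u\in F$ such that $p_j\le\alpha u_j$ for all $j\notin S$.
\end{definition}

For $\alpha=0$ this says that $\supp p\subseteq S$. The property is preserved when $S$ grows.

\begin{proposition}\label{prop:node}
Let $(x,\mu,\lambda,z)$ be feasible for the relaxation at $(S,Z)$, with objective value $\phi$. If $p\in F$ is $\alpha$-supported on $S$, then
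\[
\phi\ge B(x,p)-\frac{3\alpha}{1-\alpha}R.
\]
\end{proposition}

\begin{proof}
For every $y\in F$, the first equation of IQP gives
\begin{equation}\label{eq:identity}
y\tr\lambda=y\tr Hx+f\tr y+b\tr\mu=2\,(B(x,y)-\phi).
\end{equation}
Since $\lambda\ge0$ vanishes on $S$, we have $p\tr\lambda\le\alpha u\tr\lambda$. By \eqref{eq:identity} and \eqref{eq:Brange},
\[
B(x,p)-\phi\le\alpha\,(B(x,u)-\phi)\le\alpha\,(3R+B(x,p)-\phi).\qedhere
\]
\end{proof}

Next we show that a few greedily chosen points contain a good certificate. Convexity of $q$ is not needed.

\begin{proposition}\label{prop:average}
Let $k\ge1$, $\delta\ge0$ and $x,p^1,\dots,p^{k+1}\in F$ satisfy
\begin{equation}\label{eq:greedy}
\sum_{i=1}^tB(p^{t+1},p^i)\le\sum_{i=1}^tB(x,p^i)+\delta,\qquad t=1,\dots,k.
\end{equation}
Let $y$ be the average of $p^1,\dots,p^{k+1}$. Then $\max_{i\le k}B(x,p^i)\ge q(y)-(R+2\delta)/k$.
\end{proposition}

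\begin{proof}
Let $M=\max_{i\le k}B(x,p^i)$. Expanding $B(y,y)$,
\[
(k+1)^2q(y)=\sum_{t=1}^{k+1}q(p^t)+2\sum_{t=1}^k\sum_{i=1}^tB(p^{t+1},p^i)\le(k+1)\qmax+k(k+1)M+2k\delta.
\]
Hence $kM\ge kq(y)-(\qmax-q(y))-2\delta$, and $\qmax-q(y)\le R$.
\end{proof}

\subsection{Construction of the trees}

In both constructions below, each node carries a list $p^1,\dots,p^t$ of points of $F$. The list is empty at the root, may be extended at a node, and is passed on to both children. A node with $F_Z=\emptyset$ is always a leaf, and its bound is $+\infty$.

\subsubsection{Standard Quadratic Programming.}

It costs nothing more to treat a product of $m$ simplices. Thus let $[n]$ be partitioned into $m$ {\em groups}, and let $Ax=b$ say that the variables in each group sum to one. Fix an integer $r\ge1$. At a node with $F_Z\ne\emptyset$, apply the following {\em Frank--Wolfe rule}.
\begin{enumerate}
\item Let $c=\sum_{i\le t}(Hp^i+f)$. In each group select the index $j\notin Z$ with the smallest $c_j$, breaking ties by the smallest index. Let $p$ be the vertex of $F$ supported on the selected indices.
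\item If $t=r$, set $p^{r+1}=p$ and make the node a leaf.
\item Otherwise, if a selected index is not in $S$, branch on one such index. If all are in $S$, append $p$ to the list and return to Step~1.
\end{enumerate}

\begin{proposition}\label{prop:fw}
For every $V$, each leaf of this tree has $|S|\le mr$. If $F_Z\neq\emptyset$ at the leaf, then $\beta(S,Z)\ge q(y)-R/r$, where $y\in F$ is the average of its list.
\end{proposition}

\begin{proof}
Follow a path from the root. While the list is unchanged, so is $c$, and a selected index that has entered $S$ remains selected. So $S$ gains at most one index per group for each $t\in\{0,\dots,r-1\}$, and $|S|\le mr$.

The functions $\frac12c\tr x$ and $\sum_{i\le t}B(x,p^i)$ differ by a constant. Thus $p^{t+1}$ minimizes the latter over the face $F_Z$ of the node at which it was chosen, and this face contains the face of the leaf. So \eqref{eq:greedy} holds with $k=r$ and $\delta=0$ for every $x$ that is feasible at the leaf. The points $p^1,\dots,p^r$ are supported on $S$. Apply Proposition~\ref{prop:average}, and then Proposition~\ref{prop:node} with $\alpha=0$.
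\end{proof}

The rule does not need to know $\qmin$ or $R$, and it supplies the feasible point $y$ against which each leaf is pruned.

\subsubsection{General Quadratic Programming.}

A vertex of a general $F$ also has at most $m$ positive entries. However, after we have placed part of its support in $S$, the next branching may place another of its indices in $Z$. The new best vertex may then have a different support, and the earlier branchings are wasted. The following result controls this waste.

\begin{proposition}\label{prop:general}
Let $R>0$ and $0<\eps\le1$. For every $V$ there is a tree that closes the gap to $\eps$ and has $|S|\le100m/\eps$ at every leaf.
\end{proposition}

We use two facts about a log-concave function $h\ge0$ on $\R^m$ with $0<\int h<\infty$ and barycenter $\bar\pi=\int\pi h(\pi)\,d\pi/\int h$.
\begin{enumerate}
\item[(F1)] The integral of $h$ over any half-space containing $\bar\pi$ is at least $e^{-1}\int h$ \citep[Gr\"unbaum's inequality; see][Lemma 5.12]{LV07}.
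\item[(F2)] $h(\bar\pi)\ge e^{-m}\sup h$ \citep{Fra97}.
\end{enumerate}
Cutting through a barycenter goes back to \citet{Lev65} and \citet{New65}. The integral estimate in Step~4 below adapts the convolution argument of \citet{RS57}.

\begin{proof}
{\em Step 1: normalization.} We never branch on an index with $U_j=0$. In the construction we delete these columns, and then any redundant rows. This does not increase $m$, and it does not affect the hypotheses on the points of $F$ in Propositions~\ref{prop:node} and~\ref{prop:average}. So we may assume that $A$ has rank $m$ and that $F$ contains a point $x^0>0$.

Let $C=\{\rho\in\R^m:A\tr\rho\ge0\}$. This cone has non-empty interior, because $F$ is bounded. Also $b\tr\rho=(x^0)\tr A\tr\rho>0$ on $C\setminus\{0\}$. Hence, for $s>0$,
\[
\chi(s):=\int_Ce^{-s\,b\tr\rho}\,d\rho=s^{-m}\chi(1)\in(0,\infty).
\]
Let $\sigma(w)=\max\{w\tr u:u\in F\}$. The function $\sigma$ is convex and non-decreasing in each coordinate, and linear programming duality gives
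\begin{equation}\label{eq:sigma}
\sigma(w)=\min\{b\tr\rho:A\tr\rho\ge w\}.
\end{equation}
Since $R>0$ we have $F\ne\{0\}$, so $b\ne0$, and every affine function agrees on $F$ with a linear one. For $p\in F$ choose $c(p)\in\R^n$ such that
\[
c(p)\tr x=\frac{B(x,p)-\qmin+R}{3R}\qquad\text{for all }x\in F.
\]
By \eqref{eq:Brange}, these values lie in $[0,1]$.

Set $k=\lceil10/\eps\rceil$, $\Gamma=2k+2$ and $\eta=1/\Gamma$. For a list of length $t\le k$ put $c=\sum_{i\le t}c(p^i)$, so that
\begin{equation}\label{eq:crange}
0\le c\tr x\le k\qquad\text{for all }x\in F.
\end{equation}

{\em Step 2: a linear program and a potential.} Consider, in the variables $(\theta,w,u)$,
\begin{equation}\label{eq:aux}
\begin{array}{rl}
\min&(1-\theta)\Gamma+c\tr w\\
\st&Aw=\theta b,\quad 0\le\theta\le1,\quad w\ge0,\quad u\in F,\quad w_j\le\eta u_j\ \ (j\notin S).
\end{array}
\end{equation}
Its feasible set is compact, and it contains points with $\theta=0$ and $w=0$. Adding $\pi\tr(\theta b-Aw)$ to the objective and dropping the constraint $Aw=\theta b$ gives the concave dual function
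\[
g_{S,c}(\pi)=
\begin{cases}
\min\{b\tr\pi,\Gamma\}-\eta\,\sigma\big((A\tr\pi-c)^+\big)&\text{if }a_j\tr\pi\le c_j\text{ for all }j\in S,\\
-\infty&\text{otherwise.}
\end{cases}
\]
By strong duality, the value of \eqref{eq:aux} is $\sup g_{S,c}$. Our potential is
\[
W(S,c):=\int_{\R^m}e^{m\,g_{S,c}(\pi)}\,d\pi.
\]
Step~4 shows that it is positive and finite. So the log-concave function $e^{mg_{S,c}}$ has a barycenter $\bar\pi$, and $a_j\tr\bar\pi\le c_j$ for all $j\in S$.

{\em Step 3: the branching rule.} Consider a node with $F_Z\ne\emptyset$ and $t\le k$. If $a_j\tr\bar\pi>c_j$ for some free $j$, branch on such a $j$. Otherwise $a_j\tr\bar\pi\le c_j$ for all $j\notin Z$, and (F2) gives
\begin{equation}\label{eq:value}
\sup g_{S,c}\le g_{S,c}(\bar\pi)+1\le b\tr\bar\pi+1\le c\tr x+1\qquad\text{for all }x\in F_Z.
\end{equation}
In this case take an optimal solution $(\theta,w,u)$ of \eqref{eq:aux}. Since $w\in\theta F$, we have $c\tr w\ge0$. Then \eqref{eq:crange} and \eqref{eq:value} give $(1-\theta)\Gamma\le k+1$, that is, $\theta\ge1/2$. So $p=w/\theta$ belongs to $F$ and is $\frac1{k+1}$-supported on $S$. Moreover $c\tr p\le\Gamma$, whence
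\begin{equation}\label{eq:almost}
c\tr p\le(1-\theta)\Gamma+\theta c\tr p\le c\tr x+1\qquad\text{for all }x\in F_Z.
\end{equation}
Append $p$ to the list. If the list now has $k+1$ points, make the node a leaf. If not, repeat this step at the same node with the new $c$.

Let $(x,\mu,\lambda,z)$ be feasible for the relaxation at a leaf. Then $x$ lies in the face $F_Z$ of every ancestor. So \eqref{eq:almost} gives \eqref{eq:greedy} with $\delta=3R$. Proposition~\ref{prop:average}, and Proposition~\ref{prop:node} with $\alpha=\frac1{k+1}$, yield
\[
\phi\ge q(y)-\frac{7R}k-\frac{3R}k\ge\qmin-\eps R.
\]
Thus the tree closes the gap to $\eps$.

{\em Step 4: four estimates of the potential.}

(a) {\em Initially, $W(\emptyset,0)\le e^{m\Gamma}(4/\eta)^m\chi(m)$.}
Let $s=m\eta$ and $\tau(\pi)=\sigma((A\tr\pi)^+)$. By \eqref{eq:sigma}, $\tau(\pi)$ is the minimum of $b\tr\rho$ over $C\cap(\pi+C)$. If $\rho^*$ attains it, then $\rho^*+C\subseteq C\cap(\pi+C)$. Therefore
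\[
e^{-s\tau(\pi)}\chi(s)\le\int_{C\cap(\pi+C)}e^{-s\,b\tr\rho}\,d\rho.
\]
Also $\min\{b\tr\pi,\Gamma\}\le(1-\frac\eta2)\Gamma+\frac\eta2b\tr\pi\le\Gamma+\frac\eta2b\tr\pi$. Substituting $\pi=\rho-\rho'$, we obtain
\[
W(\emptyset,0)\le\frac{e^{m\Gamma}}{\chi(s)}\int_C\int_Ce^{\frac s2b\tr(\rho-\rho')-s\,b\tr\rho}\,d\rho\,d\rho'
=e^{m\Gamma}\frac{\chi(s/2)^2}{\chi(s)}=e^{m\Gamma}(4/\eta)^m\chi(m).
\]

(b) {\em Appending a point multiplies $W$ by at most $e^m$.}
Let $c'=c+c(p)$. By \eqref{eq:sigma} there is $\rho$ with $A\tr\rho\ge c(p)$ and $0\le b\tr\rho\le1$. Then $A\tr(\pi-\rho)-c\le A\tr\pi-c'$ for all $\pi$. By the monotonicity of $\sigma$, we get $g_{S,c'}(\pi)\le g_{S,c}(\pi-\rho)+1$. Now integrate.

(c) {\em Adding the branching index to $S$ multiplies $W$ by at most $1-1/e$, and adding it to $Z$ leaves $W$ unchanged.}
Adding $j$ to $S$ sets the integrand to zero on the half-space $\{a_j\tr\pi>c_j\}$, which contains $\bar\pi$, and does not change it elsewhere. So (F1) applies. The function $W$ does not depend on $Z$.

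(d) {\em Always, $W(S,c)\ge\chi(m)$.}
By \eqref{eq:crange} and duality, there is $\pi^0$ with $A\tr\pi^0\le c$ and $b\tr\pi^0\ge0$. For $\rho\in C$ we have $A\tr(\pi^0-\rho)\le c$, and so $g_{S,c}(\pi^0-\rho)\ge-b\tr\rho$. Integrate over $\rho\in C$.

{\em Step 5: counting.} Along a path, at most $k$ points are appended before the last branching. By (a)--(d), every leaf satisfies
\[
1\le(1-1/e)^{|S|}\,e^{mk}\,e^{m\Gamma}(4\Gamma)^m.
\]
Since $k\ge10$, we have $k+\Gamma+\ln(4\Gamma)=3k+2+\ln(8k+8)\le4k$. Since $-\ln(1-1/e)>4/9$ and $k\le11/\eps$, it follows that $|S|\le9mk\le100m/\eps$.
\end{proof}

\begin{remark}
The proofs of Propositions~\ref{prop:fw} and~\ref{prop:general} use the big-M constraints only to conclude that $\lambda_j=0$ on $S$ and $x_j=0$ on $Z$. So the same bounds hold for direct branching on the complementarity constraints, with no bounds on the multipliers, even though the root relaxation may then be unbounded.
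\end{remark}

\subsection{Lower bounds}

Our lower bounds apply to more than trees. An {\em $\eps$-cover} is a family of convex subsets of $\R^n$ whose union contains $\{0,1\}^n$, such that the linear relaxation of IQP has value at least $\qmin-\eps R$ when $z$ is restricted to any one member. The leaves of a tree that closes the gap to $\eps$ form an $\eps$-cover. This remains true if the tree branches on general disjunctions $v\tr z\le v_0$ or $v\tr z\ge v_0+1$ with integer $(v,v_0)$.

\subsubsection{Products of simplices.}

\begin{proposition}\label{prop:lower}
Let $k\ge2$ be an integer with $s:=\lfloor n/(mk)\rfloor\ge2$. There is a QP with $n$ variables over a product of $m$ simplices, with $R>0$, for which every $V\ge2\cdot\one$ is valid and has the following properties.
\begin{enumerate}
\item[(i)] If $\eps m(k-1)<1$, every $\eps$-cover has at least $s^{mk}$ members.
\item[(ii)] If $\eps(k-1)\le1/4$, every $\eps$-cover has at least $s^{mk/4}$ members.
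\end{enumerate}
\end{proposition}

\begin{proof}
Partition $[n]$ into $m$ groups, each made of $k$ {\em blocks} of at least $s$ indices. Let
\[
q(x)=\frac12\sum_{\text{blocks }K}\Big(\sum_{j\in K}x_j\Big)^2.
\]
Then $U=\one$, $\qmin=m/(2k)$ and $R=m(k-1)/(2k)$. The minimizers give mass $1/k$ to each block and have $\lambda=0$, so $V$ is valid.

Mark $s$ indices in each block. A {\em transversal} is a vector in $\{0,1\}^n$ that selects exactly one marked index per block. We view it as a word of length $m$ over an alphabet of size $s^k$. Let $z$ be the midpoint of two transversals that differ in exactly $d$ groups. We extend $z$ to a solution of the relaxation, one group at a time.
\begin{itemize}
\item If the transversals agree in group $i$, set $x=z/k$ and $\lambda=0$ on the group, and $\mu_i=-1/k$.
\item Otherwise choose a block $K$ of group $i$ in which they differ. Set $x_j=z_j$ and $\lambda_j=1$ on $K$, set $x_j=\lambda_j=0$ on the rest of the group, and set $\mu_i=0$. On $K$ we have $z_j\le1/2$, so $\lambda_j\le V_j(1-z_j)$.
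\end{itemize}
All constraints of the relaxation hold, and
\[
\phi=\frac{m-d}{2k}=\qmin-\frac{d}{m(k-1)}R.
\]
So two transversals in the same member of an $\eps$-cover satisfy $d\le\eps m(k-1)$. In case (i), each member contains at most one of the $s^{mk}$ transversals. In case (ii), the transversals in a member lie in a Hamming ball of radius $m/4$. Since $s^k\ge4$, there are at most $2^m(s^k)^{m/4}\le(s^k)^{3m/4}$ of them.
\end{proof}

\begin{remark}
The Hoffman-type formulas of \citet{XVZ} give $V\ge2\cdot\one$ on these instances; for $m=1$ they give $V>2n\one$. Some lower bound on $V$ has to be assumed. Indeed, if $V=\lambda^*$ for an optimal KKT point $(x^*,\mu^*,\lambda^*)$, then \eqref{eq:identity} gives $\phi=B(x,x^*)=q(x^*)+\frac12\nabla q(x^*)\tr(x-x^*)\ge\qmin$ already at the root.
\end{remark}

\subsubsection{Box constraints.}

Write the box $[0,1]^m$ as $x+x'=\one$ with $x,x'\ge0$, so that $n=2m$. Let $h_2$ denote the binary entropy function.

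\begin{proposition}\label{prop:box}
Let $q=\sum_{i=1}^mx_i(1-x_i)$, $V\ge2\cdot\one$ and $0\le\eps<1/2$. Every $\eps$-cover has at least $2^{(1-h_2(\eps))m}$ members.
\end{proposition}

\begin{proof}
Here $\qmin=0$ and $R=m/4$. The multipliers of $x_i\ge0$ and $x_i'\ge0$ are $1-2x_i+\mu_i$ and $\mu_i$. Take two of the $2^m$ vectors $(v,\one-v)$ with $v\in\{0,1\}^m$, whose parts $v$ are at Hamming distance $d$. Let $z=(x,x')$ be their midpoint. Set $\mu_i=0$ if $x_i=0$, and $\mu_i=1$ otherwise. Every multiplier is then $0$ or $1$, and it is $0$ where the entry of $z$ is $1$. So this point is feasible for the relaxation, and $\phi=\frac12\sum_i(x_i-\mu_i)=-d/4$. Hence a member of the cover contains at most $\sum_{i\le\eps m}\binom mi\le2^{h_2(\eps)m}$ of the vectors.
\end{proof}

\subsubsection{Matching the bounds.}
\label{sec:compare}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $100D\ge n$, the upper bound is at least $2^n$ and there is nothing to prove beyond Proposition~\ref{prop:general}. Otherwise $D=m/\eps$, and that proposition together with \eqref{eq:count} gives a tree of size at most $\sum_{i\le100D}\binom ni\le(en/(100D))^{100D}$.

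For the lower bound, let $k=\min\{\lfloor1/(4\eps)\rfloor+1,\lfloor n/(2m)\rfloor\}$. Then $k\ge2$, $\eps(k-1)\le1/4$ and $D/4\le mk\le D/2$. Since $2n/D\ge2$, we have $s\ge\lfloor2n/D\rfloor\ge\max\{2,(2n/D)^{1/2}\}$. Apply Proposition~\ref{prop:lower}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqp}]
The upper bound follows from Proposition~\ref{prop:fw} with $m=1$ and from \eqref{eq:count}. Since $\eps(r-1)<1$, the lower bound is Proposition~\ref{prop:lower}(i) with $m=1$ and $k=r$.
\end{proof}

\section{Exact solution of standard quadratic programs}
\label{sec:exact}

We now take $\eps=0$ and $q(x)=x\tr Qx$ on the standard simplex, where $Q$ is symmetric. Let $\Delta_S$ be the face of the simplex formed by the points supported on $S$. Here $B(x,y)=x\tr Qy$, so Proposition~\ref{prop:node} with $\alpha=0$ gives
\begin{equation}\label{eq:sqpnode}
\beta(S,Z)\ge\min_{j\notin Z}(Qy)_j\qquad\text{for all }y\in\Delta_S.
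\end{equation}

\subsection{Results on stable set instances}

Let $Q$ be the sum of the identity and the adjacency matrix of a graph $G$ with stability number $\alpha(G)$. Then $\qmin=1/\alpha(G)$ \citep{MS65}. The StableQP instances of \citet{XVZ} have this form.

\begin{proposition}
For every $V$, there is a tree that closes the gap to $0$ and whose size is at most the number of stable sets of $G$, the empty set included.
\end{proposition}

\begin{proof}
Branch on a free vertex with no neighbor in $S$ for as long as there is one. Every set $S$ is then stable, and distinct leaves have distinct sets $S$. A leaf with $S=\emptyset$ has $Z=[n]$ and is infeasible. At any other leaf, every vertex outside $Z$ lies in $S$ or has a neighbor in $S$. Taking $y$ uniform on $S$ in \eqref{eq:sqpnode} gives $\beta(S,Z)\ge1/|S|\ge1/\alpha(G)$.
\end{proof}

\subsection{Results on random instances}

Let $d=\min_iQ_{ii}$. The {\em defect graph} \citep{Chen26} has vertex set $[n]$ and an edge $ij$ whenever $Q_{ij}<d$. Let $\bar q\le d$ be the smallest value of $q$ at a vertex or at the midpoint of an edge of the simplex. Let $q_S$ be the minimum of $q$ on $\Delta_S$, with $q_\emptyset=+\infty$. Consider the following {\em neighbor rule}.
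\begin{enumerate}
\item If $\beta(S,Z)\ge\min\{\bar q,q_S\}$, make the node a leaf.
\item Otherwise, if $S=\emptyset$, branch on any free index. If $S\ne\emptyset$, branch on any free index that has a neighbor in $S$ in the defect graph.
\end{enumerate}

Step~2 can always be carried out. If $S=\emptyset$ and no index is free, the node is infeasible and so is a leaf. If $S\ne\emptyset$ has no free neighbor, let $y$ minimize $q$ on $\Delta_S$. Then $(Qy)_j\ge q_S$ for $j\in S$ by first-order optimality, and $(Qy)_j\ge d$ for free $j$. By \eqref{eq:sqpnode}, the node is again a leaf.

The resulting tree closes the gap to $0$. If $V$ is valid, some leaf has bound at most $\qmin$, so the best of the points that define $\bar q$ and the values $q_S$ is a global minimizer. Finally, $q_S$ can be found by solving fewer than $2^{|S|}$ linear programs, namely $\min\{\nu:x\in\Delta_{S'},\ (Qx)_j=\nu\text{ for }j\in S'\}$ for $\emptyset\ne S'\subseteq S$.

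\begin{theorem}\label{thm:random}
For every $\gamma\in(0,1)$ there is a constant $L_\gamma$ with the following property. Let the entries $Q_{ij}$, $i\le j$, be independent, with one law on the diagonal and one law off the diagonal, and suppose that
\begin{equation}\label{eq:laws}
\Pr(Q_{11}\le s)\ge\min\{1/2,\ \Pr(Q_{12}\le s)\}\qquad\text{for all }s\in\R.
\end{equation}
Then, with probability at least $1-\gamma$, for every $V$ and every tree built by the neighbor rule,
\[
\sum_{\text{\rm leaves }(S,Z)}2^{|S|}\le L_\gamma n.
\]
In particular, the tree has size at most $L_\gamma n$, and for valid $V$ the problem is solved exactly with $O(L_\gamma n)$ linear programs.
\end{theorem}

Condition \eqref{eq:laws} holds whenever the two laws coincide, and it also holds for the Gaussian orthogonal ensemble. The laws may have atoms or heavy tails, and they may depend on $n$.

\begin{proof}
The sum never exceeds $3^n$, so we may assume that $n$ is large in terms of $\gamma$ alone. Write $Q_{ij}=\psi(\xi_{ij})$ for $i\ne j$ and $Q_{ii}=\psi_0(\xi_{ii})$. Here $\psi$ and $\psi_0$ are the non-decreasing quantile functions of the two laws, and the variables $\xi_{ij}=\xi_{ji}$, $i\le j$, are independent and uniform on $(0,1)$. By \eqref{eq:laws}, $\psi_0\le\psi$ on $(0,1/2]$. Put
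\[
\kappa=\ln(3/\gamma)>1,\qquad\delta_1=n^{-1/3},\qquad\delta_2=n^{-5/4}.
\]
Call a pair $\{i,j\}$ of distinct indices {\em low} if $\xi_{ij}\le\delta_1$, and {\em very low} if $\xi_{ij}\le\delta_2$. Let $G$ be the graph of the pairs with $\xi_{ij}\le\kappa/n$.

{\em Step 1: two likely events.} With probability at least $1-e^{-\kappa}=1-\gamma/3$, some $\xi_{ii}$ is at most $\kappa/n$. Then $d\le\psi(\kappa/n)$, so the defect graph is a subgraph of $G$.

With probability $1-o(1)$, at least $n^{2/3}/2$ indices have $\xi_{ii}\le\delta_1$. They span at least $n^{4/3}/10$ pairs, and the probability that none of these is very low is at most $\exp(-n^{1/12}/10)$. Evaluating $q$ at the midpoint of the edge given by such a very low pair, we find that with probability at least $1-\gamma/3$,
\begin{equation}\label{eq:incumbent}
\bar q\le\tfrac12\big(\psi(\delta_1)+\psi(\delta_2)\big).
\end{equation}

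{\em Step 2: the sets that can occur.} Call a set $S$ of size $k\ge1$ {\em exceptional} if $k<36$ or if one of the following holds:
\begin{enumerate}
\item[(a)] at least $k/16$ very low pairs meet $S$;
\item[(b)] some $j\in[n]$ forms low pairs with at least $k/3$ elements of $S$.
\end{enumerate}
We claim that, on the two events of Step~1, every non-empty set $S$ in the tree is connected in $G$ and exceptional. Connectivity follows from the rule.

Suppose that $S$ is not exceptional. It was created by branching at a node $(S',Z')$ with $S'\subset S$ and $|S'|=k-1$. Let $S''$ consist of the elements of $S'$ that lie in no very low pair, and fix $j\in[n]$. As (a) fails,
\[
|S''\setminus\{j\}|>k-2-k/8\ge2k/3.
\]
All the entries $Q_{ij}$ with $i\in S''\setminus\{j\}$ are at least $\psi(\delta_2)$. As (b) fails, more than half of them are at least $\psi(\delta_1)$. By \eqref{eq:incumbent}, their average is at least $\bar q$. Also $Q_{jj}\ge\bar q$. So the uniform vector $y$ on $S''$ satisfies $(Qy)_j\ge\bar q$ for all $j$. By \eqref{eq:sqpnode}, $(S',Z')$ is a leaf, which is a contradiction.

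{\em Step 3: counting these sets.} Let $X_k$ be the number of exceptional sets of size $k$ that are connected in $G$. We bound its unconditional expectation by counting pairs $(S,\mathcal T)$, where $\mathcal T$ is a spanning tree of $S$ contained in $G$. By Cayley's formula, the expected number of all such pairs with $|S|=k$ is
\[
\binom nkk^{k-2}(\kappa/n)^{k-1}\le n(e\kappa)^k.
\]
This bounds $\mathbb EX_k$ for $k<36$. For $k\ge36$ there are three contributions.

First, a vertex of degree at least $k/6$ in $\mathcal T$ appears at least $t=\lceil k/6\rceil-1$ times in the Pr\"ufer code of $\mathcal T$. So the fraction of trees on $S$ that have such a vertex is at most $k\binom{k-2}tk^{-t}\le k/t!$.

Second, fix $S$ and a tree $\mathcal T$ with no such vertex, and condition on $\mathcal T\subseteq G$. If (b) holds, then some $j$ forms low pairs that are not edges of $\mathcal T$ with at least $k/6$ elements of $S$. These pairs are unaffected by the conditioning. So the conditional probability of (b) is at most
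\[
n2^k\delta_1^{k/6}\le(2n^{-1/36})^k.
\]

Third, under the same conditioning the pairs are very low independently of one another. The expected number of very low pairs that meet $S$ is at most $(k-1)\delta_2n/\kappa+kn\delta_2\le2kn^{-1/4}$. With $t'=\lceil k/16\rceil$ and $n$ large, the conditional probability of (a) is at most
\[
(2kn^{-1/4})^{t'}/t'!\le(32en^{-1/4})^{k/16}.
\]

Altogether, for $k\ge36$,
\[
\mathbb E[2^kX_k]\le n(2e\kappa)^k\left(\frac k{(\lceil k/6\rceil-1)!}+(2n^{-1/36})^k+(32en^{-1/4})^{k/16}\right).
\]
After multiplication by $(2e\kappa)^k$, the first term in parentheses is summable in $k$, and each of the other two is at most $2^{-k}$ once $n$ is large in terms of $\kappa$. Hence $\mathbb E\sum_k2^kX_k\le L'n$, where $L'$ depends only on $\gamma$. By Markov's inequality, $\sum_k2^kX_k\le3L'n/\gamma$ with probability at least $1-\gamma/3$.

Distinct leaves have distinct sets $S$. So on this event and the two events of Step~1, the sum in the theorem is at most $1+3L'n/\gamma$.
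\end{proof}

\begin{remark}
The order $n$ cannot be improved for the bounds $V>2n\omega\one$ of \citet{XVZ}, where $\omega=\max_{i,j}|H_{ij}|>0$ and $H=2Q$. Let $n\ge3$, and consider a node with $S=\emptyset$ and at least two free indices. Let $x=z$ be uniform on two of them, and let $\mu=(n-1)\omega$. Then $0\le\lambda\le n\omega\one$, so this point is feasible, and $\phi=-(n-1)\omega/2<-\omega/2\le\qmin$. Hence every tree that closes the gap to $0$ has size at least $n$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In the worst case, the size of the best branch-and-bound tree for IQP is governed by the ratio $m/\eps$. Large big-M constants weaken the root relaxation, but they cannot make the best tree larger than $n^{O(m/\eps)}$. The simplex and the box lie at opposite ends of this scale, which agrees with the experiments of \citet{XVZ}. On random SQPs, linear size suffices for an exact solution.

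These results concern pure branch-and-bound. They do not analyze the default rules, presolve or cutting planes of a commercial solver. The Frank--Wolfe and neighbor rules can be implemented as stated. The rule for general polytopes uses a barycenter and a normalization by $\qmin$ and $R$, so we claim it only as an existence result. The constant $L_\gamma$ given by our proof is very large, so Theorem~\ref{thm:random} is informative only asymptotically.

Two questions remain open. The first is the exact exponent for $m\ge2$; for products of simplices and $\eps\le1/4$ it lies between $m/(4\eps)$ and $m\lceil1/\eps\rceil$. The second is whether a general-purpose rule, such as strong branching, also produces trees of polynomial size on SQPs for fixed $\eps$.

\begin{thebibliography}{99}

\bibitem[Bomze and de Klerk(2002)]{BdK02}
Bomze, I.~M., E.~de Klerk. 2002. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. {\it Journal of Global Optimization} {\bf 24} 163--185.

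\bibitem[Burer and Vandenbussche(2008)]{BV08}
Burer, S., D.~Vandenbussche. 2008. A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. {\it Mathematical Programming} {\bf 113} 259--282.

\bibitem[Chen and Burer(2012)]{CB12}
Chen, J., S.~Burer. 2012. Globally solving nonconvex quadratic programming problems via completely positive programming. {\it Mathematical Programming Computation} {\bf 4} 33--52.

\bibitem[Chen(2026)]{Chen26}
Chen, X. 2026. Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456.

\bibitem[Chen et~al.(2013)]{CPZ13}
Chen, X., J.~Peng, S.~Zhang. 2013. Sparse solutions to random standard quadratic optimization problems. {\it Mathematical Programming} {\bf 141} 273--293.

\bibitem[Chen and Pittel(2018)]{CP21}
Chen, X., B.~Pittel. 2018. On sparsity of the solution to a random quadratic optimization problem. arXiv:1802.09446.

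\bibitem[Clarkson(2010)]{Cla10}
Clarkson, K.~L. 2010. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. {\it ACM Transactions on Algorithms} {\bf 6}, Article 63.

\bibitem[Dadush and Tiwari(2020)]{DT20}
Dadush, D., S.~Tiwari. 2020. On the complexity of branching proofs. arXiv:2006.04124.

\bibitem[Dey et~al.(2023a)]{DDMa}
Dey, S.~S., Y.~Dubey, M.~Molinaro. 2023a. Branch-and-bound solves random binary IPs in poly$(n)$-time. {\it Mathematical Programming} {\bf 200} 569--587.

\bibitem[Dey et~al.(2023b)]{DDMb}
Dey, S.~S., Y.~Dubey, M.~Molinaro. 2023b. Lower bounds on the size of general branch-and-bound trees. {\it Mathematical Programming} {\bf 198} 539--559.

\bibitem[Encz et~al.(2025)]{EMV25}
Encz, K.~I., M.~Mastrolilli, E.~Vercesi. 2025. Branch-and-bound algorithms as polynomial-time approximation schemes. {\it ICALP 2025}, LIPIcs {\bf 334} 73:1--73:19.

\bibitem[Fradelizi(1997)]{Fra97}
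Fradelizi, M. 1997. Sections of convex bodies through their centroid. {\it Archiv der Mathematik} {\bf 69} 515--522.

\bibitem[Frank and Wolfe(1956)]{FW56}
Frank, M., P.~Wolfe. 1956. An algorithm for quadratic programming. {\it Naval Research Logistics Quarterly} {\bf 3} 95--110.

\bibitem[Giannessi and Tomasin(1973)]{GT73}
Giannessi, F., E.~Tomasin. 1973. Nonconvex quadratic programs, linear complementarity problems, and integer linear programs. {\it Lecture Notes in Computer Science} {\bf 3} 437--449.

\bibitem[Gondzio and Y{\i}ld{\i}r{\i}m(2021)]{GY21}
Gondzio, J., E.~A. Y{\i}ld{\i}r{\i}m. 2021. Global solutions of nonconvex standard quadratic programs via mixed integer linear programming reformulations. {\it Journal of Global Optimization} {\bf 81} 293--321.

\bibitem[Kaibel and Weltge(2015)]{KW15}
Kaibel, V., S.~Weltge. 2015. Lower bounds on the sizes of integer programs without additional variables. {\it Mathematical Programming} {\bf 154} 407--425.

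\bibitem[Levin(1965)]{Lev65}
Levin, A.~Yu. 1965. On an algorithm for the minimization of convex functions. {\it Soviet Mathematics Doklady} {\bf 6} 286--290.

\bibitem[Lov\'asz and Vempala(2007)]{LV07}
Lov\'asz, L., S.~Vempala. 2007. The geometry of logconcave functions and sampling algorithms. {\it Random Structures and Algorithms} {\bf 30} 307--358.

\bibitem[Motzkin and Straus(1965)]{MS65}
Motzkin, T.~S., E.~G. Straus. 1965. Maxima for graphs and a new proof of a theorem of Tur\'an. {\it Canadian Journal of Mathematics} {\bf 17} 533--540.

\bibitem[Nesterov(2003)]{Nes03}
Nesterov, Yu. 2003. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

\bibitem[Newman(1965)]{New65}
Newman, D.~J. 1965. Location of the maximum on unimodal surfaces. {\it Journal of the ACM} {\bf 12} 395--398.

\bibitem[Rogers and Shephard(1957)]{RS57}
Rogers, C.~A., G.~C. Shephard. 1957. The difference body of a convex body. {\it Archiv der Mathematik} {\bf 8} 220--233.

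\bibitem[Vandenbussche and Nemhauser(2005)]{VN05}
Vandenbussche, D., G.~L. Nemhauser. 2005. A branch-and-cut algorithm for nonconvex quadratic programs with box constraints. {\it Mathematical Programming} {\bf 102} 559--575.

\bibitem[Xia et~al.(2015)]{XVZ}
Xia, W., J.~Vera, L.~F. Zuluaga. 2015. Globally solving non-convex quadratic programs via linear integer programming techniques. arXiv:1511.02423.

\bibitem[Y{\i}ld{\i}r{\i}m(2025)]{Yil25}
Y{\i}ld{\i}r{\i}m, E.~A. 2025. Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. arXiv:2506.09892.

\end{thebibliography}
\end{document}
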